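# On Hidden Markov Models That Are Invariant to the Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed contour has no preferred first point. A hidden Markov model (HMM) can be made to ignore the starting point by averaging its likelihood over all cyclic shifts. We ask which ordinary HMMs, meaning those without a final state, have an invariant likelihood without this averaging.

We prove that an HMM with $n$ states that is invariant at a single length $m\ge 2n-1$ is equivalent to one whose transition matrix is a permutation. If it is ergodic, its symbols are therefore independent and identically distributed (i.i.d.). The threshold is sharp when $n$ is replaced by the rank of the model.

For a fixed finite alphabet we also prove a robust version: with $o(m)$ states and invariance up to $o(1)$ in total variation, the dual total correlation of the output is $o(m)$. Now fix any ergodic HMM whose stationary output is not i.i.d. It follows that reproducing its shift-averaged likelihood, within a small enough constant in total variation, takes $\Theta(m)$ states. It takes $e^{\Theta(m)}$ states if the hidden chain must be stationary.

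*Keywords:* Hidden Markov models, cyclic strings, starting point invariance, de Finetti theorems.

## 1. Introduction

Contour-based shape classifiers turn a closed curve into a string by cutting it somewhere. The position of the cut says nothing about the shape, so a model of a class of shapes should not depend on it.

Several ways of achieving this with HMMs have been tried. One can normalize the shape before cutting it [1], use a circular topology [2], or use an ergodic topology and rely on training [3]. Palazón-González, Marzal and Vilar [4] instead average the likelihood over all cyclic shifts. They obtain better classification rates, and they dispute the claim of [3] that ergodic models suffice for invariance. The evidence on both sides is experimental.

A mathematical question lies behind this disagreement: *which ordinary HMMs are invariant to the starting point?*

If invariance is required at every length, the answer is easy. The shifts of the prefixes generate all permutations, so de Finetti's theorem applies. Contours, however, are resampled to one length $m$, typically 128 in [4]. Invariance then involves only $m$ of the $m!$ permutations, and with enough states every invariant distribution occurs. The answer must therefore depend on the number of states $n$.

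We show that the change takes place when $n$ is of order $m$, for both exact and approximate invariance. Informally, an invariant model must relate the last symbol to the first as it relates any two neighbours. A model with few states cannot tell which symbol is the last one, so it has to give up local dependence everywhere. Theorems 1, 2 and 3 make this precise without any assumption on the topology or the mixing time. All our results concern likelihoods, and not Viterbi scores or classification decisions.

Section 2 fixes the notation. Section 3 states the problem and reviews related results. Exact invariance is characterized in Section 4, and approximate invariance is treated in Section 5. Section 6 counts the states needed to replace the cyclic likelihood of [4] by an ordinary one. Section 7 discusses the scope of the results.

## 2. Hidden Markov Models

The alphabet $\Sigma$ is finite, with $w\ge2$ symbols, unless stated otherwise. Logarithms are natural.

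**Definition 1.** *An* HMM *with $n$ states is a triple $\lambda=(A,B,\pi)$, formed by a stochastic transition matrix $A=(a_{ij})$, emission distributions $b_1,\dots,b_n$ and an initial distribution $\pi$. It is* ergodic *if all $a_{ij}$ are positive, and* stationary *if $\pi A=\pi$.*

There is no final state. We write $Q_t$ for the state at time $t$ and $X_t$ for the symbol that it emits. Let $T_v=\operatorname{diag}(b_1(v),\dots,b_n(v))A$ for $v\in\Sigma$, and let $T_x=T_{x_1}\cdots T_{x_k}$. The probability that the output begins with $x$ is
$$P(x|\lambda)=\pi T_x\mathbf 1 .$$
Two HMMs are *equivalent* if these probabilities agree on strings of every length.

### 2.1. Rank

The *rank* of $\lambda$ is the least $r$ for which there are a row $\alpha$, real $r\times r$ matrices $M_v$ and a column $\beta$ with $P(x|\lambda)=\alpha M_x\beta$ for all $x$. Clearly $r\le n$. In such a minimal representation the rows $\alpha M_x$ span $\mathbb R^r$, and so do the columns $M_x\beta$ [5].

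Let $M=\sum_vM_v$. Summing over the symbols in a gap of length $k$ gives
$$\alpha M_xM^kM_y\beta=\pi T_xA^kT_y\mathbf 1. \tag{1}$$
By the spanning property, $M\beta=\beta$, and every polynomial that annihilates $A$ annihilates $M$. The powers of $A$ are bounded. Hence the minimal polynomial of $M$ has all its roots in the closed unit disc, and those on the circle are simple.

### 2.2. Cyclic Classes

We use the convergence theorem for finite Markov chains in the following form. Suppose that $\pi A=\pi$ and that all $\pi_i$ are positive. Then the states split into *cyclic classes*, and there is a permutation $\sigma$ of the classes such that:

- from a class $z$ the chain always moves to $\sigma z$, and $\pi(\sigma z)=\pi(z)$;
- for $i\in z$, the difference between row $i$ of $A^k$ and $\pi(\,\cdot\,|\sigma^kz)$ tends to zero as $k\to\infty$.

## 3. Defining the Problem of Invariant HMMs

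### 3.1. Cyclic Strings

Let $\rho(x_1\dots x_m)=x_2\dots x_mx_1$. The likelihood given in [4] to the cyclic string $[x]$ is
$$P([x]|\lambda)=\frac1m\sum_{k=0}^{m-1}P(\rho^k(x)|\lambda). \tag{2}$$
For a fixed $m\ge2$, both $P(x|\lambda)$ and $P([x]|\lambda)$ are distributions on $\Sigma^m$. We denote them by $P$ and $\bar P$, and we call $\bar P$ the *cyclic law* of $\lambda$.

**Definition 2.** *The* defect *of $\lambda$ at length $m$ is the total variation distance $\frac12\sum_x|P(x)-\bar P(x)|$. The model is* invariant at length $m$ *if its defect is zero.*

There is an obvious family of invariant models.

**Definition 3.** *An HMM is* rigid *if it is stationary and $A$ is the matrix of a permutation $\sigma$. It is* $m$-rigid *if, in addition, $\sigma^m$ is the identity. A* template *is a product distribution on $\Sigma^m$.*

A rigid model has likelihood
$$P(x|\lambda)=\sum_i\pi_i\prod_tb_{\sigma^{t-1}i}(x_t),$$
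so an $m$-rigid model is invariant at length $m$. It compares the string, position by position, with at most $n$ templates. It cannot stretch or compress any part of a contour.

### 3.2. Related Results

The closest classical result that we know is due to Dharmadhikari [6]. It characterizes the exchangeable functions of stationary countable Markov chains as the countable mixtures of i.i.d. processes. It assumes symmetry under all permutations at all lengths. Finite de Finetti theorems [7] use a single length, but still all permutations, and their conclusion is approximate. Theorem 1 assumes one permutation at one length.

On the approximate side, Sharan, Kakade, Liang and Valiant [8] show that, on average over time, the symbols outside a window of length $\ell$ give at most $(\log n)/\ell$ additional information about the next symbol. We borrow their telescoping argument. However, we need an estimate at the particular time $m$, for a hidden chain that need not be stationary. This is the purpose of Lemma 4. The link between dual total correlation and mixtures of templates is due to Austin [9].

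## 4. Exact Invariance

**Theorem 1.** *Let $\lambda$ have $n$ states and rank $r$, and let $m\ge 2r-1$ (in particular, $m\geq 2n-1$ is enough). Then $\lambda$ is invariant at length $m$ if and only if it is equivalent to an $m$-rigid HMM with at most $n$ states.*

Two blocks of a cyclic string are separated by two gaps, and one gap shrinks as the other grows. Their joint probability thus satisfies one linear recurrence forwards and another backwards. The first lemma shows that this leaves no room for decaying terms.

Let $S$ be the shift on sequences, $(Ss)(k)=s(k+1)$. Call $s(0),s(1),\dots$ *tame of order $d$* if $f(S)s=0$ for a monic polynomial $f$ of degree at most $d$ whose roots lie in the closed unit disc and are simple on the circle. Such a sequence has a unique expansion
$$s(k)=\sum_{|\zeta|=1}c_\zeta\zeta^k+o(1),$$
with at most $d$ nonzero coefficients.

**Lemma 1.** *Let $s$ and $s'$ be tame of orders $d$ and $d'$, with coefficients $c_\zeta$ and $c'_\zeta$. Suppose that $K+1\ge d+d'$ and that $s(k)=s'(K-k)$ for $0\le k\le K$. Then both $o(1)$ terms vanish identically, and $c_\zeta=\zeta^{-K}c'_{1/\zeta}$ for every $\zeta$.*

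**Proof:** Let $f$ and $g$ be the polynomials of $s$ and $s'$, multiplied by powers of $z$ so that their degrees are exactly $d$ and $d'$. The polynomial $g^*(z)=z^{d'}g(1/z)$ has no root in the open unit disc. For $0\le k\le K-d'$,
$$(g^*(S)s)(k)=(g(S)s')(K-d'-k)=0 .$$
So $g^*(S)s$ begins with at least $d$ zeros. It is annihilated by $f(S)$, hence it is identically zero. It follows that $s$ is annihilated by $\gcd(f,g^*)$, whose roots are simple and lie on the circle. Thus the $o(1)$ term of $s$ vanishes, and by symmetry so does that of $s'$.

Now $\sum_\zeta(c_\zeta-\zeta^{-K}c'_{1/\zeta})\zeta^k=0$ for $0\le k\le K$. This is a Vandermonde system with at most $d+d'\le K+1$ unknowns, so all its coefficients are zero. □

The second lemma uses the dimension count that is standard in equivalence tests for probabilistic automata [10]. Let $R_j$ be the span of the columns $M_y\beta$ with $|y|=j$, and let $L_j$ be the span of the rows $\alpha M_x$ with $|x|=j$.

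**Lemma 2.** *If $\lambda$ is invariant at a length $m\ge r$, then $\alpha M=\alpha$, and both $R_j$ and $L_j$ have dimension at least $\min(j+1,r)$.*

**Proof:** Since $M\beta=\beta$, we have $R_j\subseteq R_{j+1}=\sum_vM_vR_j$. If two consecutive spaces are equal, all later ones are equal to them. The spaces therefore grow strictly until they fill $\mathbb R^r$.

For $|y|=m-1$, sum the identity $P(vy|\lambda)=P(yv|\lambda)$ over $v\in\Sigma$. This shows that $\alpha M-\alpha$ annihilates $R_{m-1}=\mathbb R^r$, so $\alpha M=\alpha$. The argument for $R_j$ now applies to $L_j$. □

**Proof of Theorem 1:** We have seen that $m$-rigid models are invariant. Conversely, let $\lambda$ be invariant at length $m$.

*Reduction to a stationary model.* By Lemma 2 and (1), replacing $\pi$ by $\pi A^k$ gives an equivalent model. So does replacing it by the Cesàro limit of $\pi A^k$. We make this replacement and delete the states of probability zero. Section 2.2 now applies, and we keep the same minimal representation.

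Let $F_x(z)$ be the probability that the output begins with $x$, given that $Q_1$ lies in the class $z$. For $j\in\mathbb Z$, put
$$\gamma_{x,y}(j)=\sum_z\pi(z)F_x(z)F_y(\sigma^jz).$$
This function of $j$ is periodic, and $\gamma_{y,x}(j)=\gamma_{x,y}(-j)$. Write $\gamma_{x,y}(j)=\sum_\zeta g_\zeta\zeta^j$, a finite sum over roots of unity.

Let $c_{x,y}(k)$ be the quantity in (1), and let $p=|x|$ and $q=|y|$. By Section 2.2, $c_{x,y}(k)=\gamma_{x,y}(p+k)+o(1)$. Therefore
$$c_{x,y}(k)=\sum_\zeta g_\zeta\zeta^{p+k}+o(1),\qquad c_{y,x}(k)=\sum_\zeta g_\zeta\zeta^{-q-k}+o(1). \tag{3}$$

*Proof that $M^m=I$.* Let $\Pi$ be the spectral projection of $M$ for the eigenvalues with $\zeta^m=1$. Define
$$s_{x,y}(k)=\alpha M_x(I-\Pi)M^kM_y\beta .$$
This is $c_{x,y}(k)$ with the terms $\zeta^m=1$ of (3) removed.

Suppose that $\Pi\ne I$. Then some $s_{x,y}$ is not identically zero, and we choose one with $p+q$ minimal. We have $p,q\ge1$, because $\alpha\Pi=\alpha$ and $\Pi\beta=\beta$. We also have $p,q\le r-1$, because $L_{r-1}$ and $R_{r-1}$ are the whole space.

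The rows $\alpha M_x(I-\Pi)M^k$, for $k\ge0$, span a space that is invariant under $M$. By minimality this space annihilates $R_{q-1}$, so by Lemma 2 its dimension is at most $r-q$. Hence $s_{x,y}$ is tame of order $r-q$. Likewise, the rows $\alpha M_y(I-\Pi)M^k$ annihilate $R_{p-1}$, and $s_{y,x}$ is tame of order $r-p$.

Let $K=m-p-q$, and let $*$ stand for an arbitrary symbol. For $0\le k\le K$, the patterns $x*^ky*^{K-k}$ and $y*^{K-k}x*^k$ have length $m$ and are cyclic shifts of each other. So $c_{x,y}(k)=c_{y,x}(K-k)$. The terms with $\zeta^m=1$ agree on the two sides, since $\zeta^{-q-(K-k)}=\zeta^{p+k-m}$. Subtracting them gives
$$s_{x,y}(k)=s_{y,x}(K-k)\qquad(0\le k\le K).$$

The hypothesis $m\ge2r-1$ says precisely that $K+1\ge(r-q)+(r-p)$. By Lemma 1, $s_{x,y}$ has no $o(1)$ term, and $g_\zeta\zeta^p=g_\zeta\zeta^{-K-q}$ whenever $\zeta^m\neq1$. The last equation forces $g_\zeta=0$ for these $\zeta$. Thus $s_{x,y}=0$, a contradiction. We conclude that $\Pi=I$, and so $M^m=I$.

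*The rigid model.* For every multiple $N$ of $m$, we may insert $M^N=I$ between consecutive symbols. Summing over the gaps as in (1),
$$P(x_1\dots x_k|\lambda)=\pi T_{x_1}A^NT_{x_2}A^N\cdots A^NT_{x_k}\mathbf 1 .$$
Let $N\to\infty$ through the common multiples of $m$ and the order of $\sigma$. Section 2.2 gives
$$P(x_1\dots x_k|\lambda)=\sum_z\pi(z)\prod_{t=1}^kF_{x_t}(\sigma^{t-1}z). \tag{4}$$
This is a rigid model whose states are the cyclic classes.

Finally, for each symbol $v$ the sequence $c_{v,v}$ has period $m$, and hence so does $\gamma_{v,v}$. Therefore
$$\sum_z\pi(z)\big(F_v(z)-F_v(\sigma^mz)\big)^2=2\gamma_{v,v}(0)-2\gamma_{v,v}(m)=0 .$$
Merging the classes in each orbit of $\sigma^m$ gives an equivalent $m$-rigid model. □

**Corollary 1.** *Let $\lambda$ have $n$ states and be invariant at a length $m\ge2n-1$. If $A$ is irreducible and aperiodic, the output is i.i.d. If $A$ is upper triangular, the output is a mixture of i.i.d. processes. In both cases the likelihood is unchanged by every permutation of the symbols. These statements also hold for continuous emissions.*

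**Proof:** In the first case there is only one cyclic class in (4). In the second, every class is an absorbing state. For continuous emissions, apply (4) to each finite measurable partition of the observation space. The classes and their emission laws $\sum_{i\in z}\pi(i|z)b_i$ do not depend on the partition. □

The first case includes the ergodic topology and the circular topology with self transitions. For example, an ergodic model with at most 64 states that is invariant on contours of 128 points sees only the histogram of the contour.

The threshold in Theorem 1 cannot be lowered.

**Proposition 1.** *For every $r\ge2$ there is a binary ergodic HMM of rank $r$, with $r+1$ states, that is invariant at length $2r-2$ and is not equivalent to any rigid model.*

**Proof:** Let $h=r-1$ and $\Sigma=\{-1,1\}$. Take two states of probability $1/3$, which emit $1$ and $-1$ respectively. Add $h$ states of probability $1/(3h)$, which emit fair coins. Let $f(i)\in\{1,-1,0\}$ be the mean emission of state $i$.

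Consider the following orthonormal basis of $L^2(\pi)$. Put
$$e_0=1,\qquad e_1=\tfrac12(\sqrt3f+3f^2-2),\qquad e_{h+1}=\tfrac12(\sqrt3f-3f^2+2),$$
and let $e_2,\dots,e_h$ be an orthonormal basis of the functions of mean zero supported on the coin states. For a small $\tau>0$, define
$$a_{ij}=\pi_j\Big(1+\tau\sum_{k=1}^he_k(i)e_{k+1}(j)\Big).$$
The matrix $A$ is positive and stochastic, and $\pi A=\pi$. Writing $e^*$ for $\langle e,\cdot\rangle$, we have for $g\ge1$
$$A^g=e_0e_0^*+\tau^g\sum_{k=1}^{h+1-g}e_ke_{k+g}^*.$$

Let $F$ be multiplication by $f$. For times $t_1<\dots<t_j$ with successive differences $g_1,\dots,g_{j-1}$,
$$E[X_{t_1}\cdots X_{t_j}]=\langle e_0,FA^{g_1}F\cdots A^{g_{j-1}}Fe_0\rangle .$$
On expanding, each $F$ contributes a factor $\langle e_k,Fe_l\rangle$ with $k\ne1$ and $l\ne h+1$. This factor is $1/\sqrt3$ if $(k,l)$ is $(0,1)$ or $(h+1,0)$, and it is zero otherwise. So the moment vanishes unless $j$ is even and $g_1=g_3=\dots=h$.

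Four such times do not fit in a window of length $2h$. Hence, on $\Sigma^{2h}$,
$$P(x|\lambda)=2^{-2h}\Big(1+\frac{\tau^h}3\sum_{t=1}^hx_tx_{t+h}\Big),$$
which is invariant.

The correlation $E[X_1X_{1+k}]$, for $k\ge1$, is nonzero only at $k=h$. In a rigid model it would be periodic in $k$. As for the rank, $T_ve_1=0$ and $\pi e_1=0$, so the representation passes to the quotient by $e_1$. The rank is thus at most $h+1$, and by Theorem 1 it cannot be smaller. □

## 5. Approximate Invariance

A trained model will not satisfy exact identities, so we now allow a positive defect. To measure the dependence in a distribution $W$ on $\Sigma^m$ we use Han's *dual total correlation* [11],
$$D(W)=H(X)-\sum_{t=1}^mH(X_t|X_{\ne t})=\sum_{t=1}^mI(X_t;X_{>t}|X_{<t}),$$
where $X=X_1\dots X_m$ has law $W$.

A mixture of $N$ templates has $D\le\log N$, and Austin [9] proves an approximate converse. If $D(W)\le\delta^3m$, then $W$ is a mixture of laws whose average distance to templates, in the normalized Hamming transportation metric, is less than $2\delta$. The mutual information between the label of the mixture and the string is at most $D(W)$. We quote these facts only to interpret $D$.

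Let $\eta(\varepsilon)=\varepsilon(2+\log(w/\varepsilon))$, with $\eta(0)=0$. This function is increasing on $[0,1]$. We write $\Delta(p,q)=\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2$, which is at most 2 and is convex in $q$. Two known estimates will be needed.

**Lemma 3.** *(a) Let $V$ take values in $\Sigma$ and $Y$ in a finite set. If two laws of $(V,Y)$ are within $\varepsilon\le 1$ in total variation, their values of $H(V|Y)$ differ by at most $\eta(\varepsilon)$.*

*(b) If $p$ and $q$ are distributions with $p\le Lq$, then $\mathrm{KL}(p\|q)\le(2+\log L)\Delta(p,q)$.*

**Proof:** For $\varepsilon\le1-1/w$, Alhejji and Smith [12] bound the difference in (a) by $\varepsilon\log(w-1)+h_2(\varepsilon)$, where $h_2$ is the binary entropy. This is at most $\eta(\varepsilon)$. For larger $\varepsilon$ we have $\eta(\varepsilon)\ge\log w$.

Part (b) appears in [13]. It follows by putting $u^2=p(v)/q(v)$ in
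$$u^2\log u^2-u^2+1\le\big(2+\max(0,\log u^2)\big)(u-1)^2$$
and averaging with respect to $q$. For $u\le1$, this inequality is $\log(1+z)\ge z-z^2/2$ with $z=1/u-1$. For $u\ge1$, it follows from $\log u\le(u^2-1)/(2u)$. □

In the rest of this section, $\lambda$ has $n$ states and defect at most $\varepsilon\le1$ at length $m$. Entropies refer to $\lambda$. Comparing with $\bar P$ through Lemma 3(a), we obtain
$$|H(X_t|X_C)-H(X_{t+j}|X_{C+j})|\le2\eta(\varepsilon) \tag{5}$$
for every position $t$, set of positions $C$ and shift $j$, with indices modulo $m$.

Let $\mu_s(i)=\Pr(Q_s=i)$ and
$$\kappa=\sum_i\max_{1\le s\le m}\mu_s(i).$$
We always have $1\le\kappa\le n$, and $\kappa=1$ for a stationary model. For $s\le t$, define
$$G(s,t)=I(Q_s;X_t|X_{[s,t)}).$$
The symbols before time $s$ are independent of the remaining ones given $Q_s$. Hence
$$I(X_{<s};X_t|X_{[s,t)})\le G(s,t). \tag{6}$$

The next lemma says that a small model cannot withhold information in order to release it at a chosen time. Part (b) uses approximate invariance to avoid the factor $\log n$ of part (a).

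**Lemma 4.** *(a) For every $t\le m$, $\sum_{s=1}^tG(s,t)\le\kappa\log n$.*

*(b) If $\delta=\varepsilon+n/m\le1$, then $\sum_{s=1}^mG(s,m)\le6m\,\eta(\delta)$.*

**Proof:** Let $P_i$ be the law of the output started in state $i$, and let $P_i(\cdot|y)$ be the law of the symbol that follows the prefix $y$. For any predictor $U(\cdot|y)$, the variational formula for mutual information gives
$$G(s,t)\le\sum_i\mu_s(i)\,g_i(t-s),\qquad g_i(k)=\sum_{|y|=k}P_i(y)\,\mathrm{KL}\big(P_i(\cdot|y)\,\|\,U(\cdot|y)\big). \tag{7}$$

(a) Take the predictor of the mixture $U=\frac1n\sum_iP_i$. Since $P_i\le nU$, the chain rule gives $\sum_kg_i(k)\le\log n$ for each $i$. Now bound $\mu_s(i)$ by its maximum and sum (7) over $s$.

(b) For $|y|\le m$, let $\bar P(y)$ be the probability under $\bar P$ that $y$ occupies a given interval of positions. It does not depend on the interval. This allows a single predictor to serve for every $s$:
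$$U(\cdot|y)=(1-\delta)\bar P(\cdot|y)+\delta/w .$$
Undefined conditional laws may be chosen arbitrarily. Put $\Delta_i(y)=\Delta(P_i(\cdot|y),\bar P(\cdot|y))$. By (7), Lemma 3(b) and convexity,
$$G(s,m)\le\big(2+\log(w/\delta)\big)(E_s+2\delta),\qquad E_s=\sum_i\sum_{|y|=m-s}\mu_s(i)P_i(y)\Delta_i(y). \tag{8}$$

Fix $s$ and let $k=m-s$. The law of $X_{[s,m)}$ is $\nu(y)=\sum_i\mu_s(i)P_i(y)$, and it is within $\varepsilon$ of the corresponding marginal of $\bar P$. Let $\mathcal B$ be the set of $y$ with $\nu(y)>2\bar P(y)$. Then
$$\nu(\mathcal B)/2\le\nu(\mathcal B)-\bar P(\mathcal B)\le\varepsilon,$$
so $\mathcal B$ contributes at most $4\varepsilon$ to $E_s$. For $y\notin\mathcal B$,
$$\mu_s(i)P_i(y)\le\min\big(P_i(y),2\bar P(y)\big)\le\sqrt{2P_i(y)\bar P(y)}.$$

The right-hand side no longer involves $\mu_s$. We can therefore telescope Hellinger affinities, a classical device from the study of absolute continuity [14]. Let $\Phi_i(k)=\sum_{|y|=k}\sqrt{P_i(y)\bar P(y)}$. Then $\Phi_i(0)=1$ and
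$$\sum_{|y|=k}\sqrt{P_i(y)\bar P(y)}\,\Delta_i(y)=2\big(\Phi_i(k)-\Phi_i(k+1)\big).$$
Summing over $i$ and over $0\le k<m$ gives
$$\sum_sE_s\le4\varepsilon m+2\sqrt2\,n\le4\delta m .$$
Substitution in (8) completes the proof. □

**Theorem 2.** *An HMM with $n$ states and defect at most $\varepsilon\le 1$ at length $m$ satisfies*
$$D(P)\le4m\,\eta(\varepsilon)+\kappa\log n. \tag{9}$$
*If $\varepsilon+n/m\le1$, it also satisfies*
$$D(P)\le10m\,\eta(\varepsilon+n/m). \tag{10}$$

**Proof:** Let $s=m-t+1$. Use (5) twice to move position $t$ to position $m$, and then use (6):
$$H(X_t|X_{<t})-H(X_t|X_{\ne t})\le H(X_m|X_{[s,m)})-H(X_m|X_{<m})+4\eta(\varepsilon)\le G(s,m)+4\eta(\varepsilon).$$
The left-hand sides add up to $D(P)$. The two parts of Lemma 4 give the two bounds. □

Equality holds in (9) for $n$ equiprobable absorbing states that emit distinct symbols. For a fixed alphabet, (10) gives $D(P)=o(m)$ whenever $\varepsilon=o(1)$ and $n=o(m)$. Section 6 shows that this fails for $n=O(m)$, even when $\varepsilon=0$.

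We can also approximate the output directly by templates, whose number does not grow with $m$.

**Theorem 3.** *Let an HMM have $n$ states and defect at most $\varepsilon\le1$ at length $m$. For every integer $1\le J\le m$ there is a mixture $W$ of at most $n^{J-1}$ templates such that*
$$\frac1m\mathrm{KL}(P\|W)\le4\eta(\varepsilon)+\frac{\kappa\log n+\log w}J+\frac{J\log n}m .$$

**Proof:** Split the positions into $J$ intervals of length at most $R=\lceil m/J\rceil$. Let $Z$ list the hidden states at the first position of every interval but the first. Define
$$W(x)=\sum_z\Pr(Z=z)\prod_t\Pr(X_t=x_t|Z=z).$$
By convexity of the divergence, and since $H(X|Z)\ge H(X)-H(Z)$,
$$\mathrm{KL}(P\|W)\le\sum_tH(X_t|Z)-H(X)+J\log n. \tag{11}$$

Let $C_t$ be the set of positions at cyclic distance at least $R$ from $t$, and put $u=H(X_1|X_{C_1})$. Given $Z$, the intervals are independent, and $C_t$ avoids the interval that contains $t$. With (5), this gives
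$$H(X_t|Z)=H(X_t|Z,X_{C_t})\le H(X_t|X_{C_t})\le u+2\eta(\varepsilon). \tag{12}$$

It remains to bound $u$. For $R+1\le s\le m+1$, the possibly empty interval $[s,m+1-R]$ lies in $C_1$. By the chain rule, (5) and (6),
$$\begin{aligned}u&\le H(X_1|X_{[s,m]})+\sum_{t=\max(s,m+2-R)}^mI(X_1;X_t|X_{[s,t)})\\&\le H(X_{m-s+2}|X_{<m-s+2})+2\eta(\varepsilon)+\sum_{t=\max(s,m+2-R)}^mG(s,t).\end{aligned}$$
Sum over these $m-R+1$ values of $s$. The entropies add up to at most $H(X)$. At most $R-1$ values of $t$ occur, and Lemma 4(a) applies to each. Since also $u\le\log w$, we obtain
$$mu\le H(X)+2m\,\eta(\varepsilon)+(R-1)(\kappa\log n+\log w).$$
Combine this with (11), (12) and $R-1\le m/J$. □

## 6. Some Considerations on the Number of States

We now ask how large an ordinary HMM must be to take the place of the cyclic likelihood (2).

**Lemma 5.** *Let $W$ be a shift-invariant distribution on $\Sigma^m$ with $D(W)\ge cm$. Let $0<\theta\le1/3$ satisfy $12\eta(3\theta)<c$. An HMM whose law on $\Sigma^m$ is within $\theta$ of $W$ in total variation has more than $\theta m$ states. If it is stationary, it has at least $e^{cm/2}$ states.*

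**Proof:** Averaging over the shifts shows that $\bar P$ is also within $\theta$ of $W$. So the defect is at most $2\theta$. The chain rule and Lemma 3(a) give $D(P)\ge cm-2m\eta(\theta)$.

If $n\le\theta m$, then (10) yields $c\le12\eta(3\theta)$, which is false. If the model is stationary, then (9) yields $\log n\ge cm-6m\eta(2\theta)\ge cm/2$. □

**Theorem 4.** *Fix an ergodic HMM $\lambda_0$ with $d$ states whose output, from its stationary distribution, is not i.i.d. Let $W_m$ be the cyclic law of $\lambda_0$ at length $m$. There are $\theta,c_0>0$ such that the following hold for all large $m$.*

*(a) Every HMM within $\theta$ of $W_m$ in total variation has more than $\theta m$ states. Some HMM with $2d^2m$ states has exactly the law $W_m$.*

*(b) Every stationary HMM within $\theta$ of $W_m$ has at least $e^{c_0m}$ states. Some stationary HMM with $w^m$ states has exactly the law $W_m$.*

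**Proof:** *Lower bounds.* By Lemma 5, it is enough to show that $D(W_m)=\Omega(m)$. Let $X$ have law $W_m$, and let $Y$ be the stationary output of $\lambda_0$. As $Y$ is not i.i.d., there are $\ell$ and $c>0$ with
$$H(Y_{\ell+1}|Y_1,\dots,Y_\ell)=H(Y_1)-3c .$$
When $m\to\infty$, the law of $\ell+1$ consecutive symbols of $X$ tends to that of $Y_1\dots Y_{\ell+1}$. So, for large $m$ and $t>\ell$,
$$H(X_t|X_{<t})\le H(Y_1)-2c. \tag{13}$$

In $\lambda_0$, the probability that $Q_u=j$, given $Q_{u-k}=i$ and $Q_{u+k}=i'$, is $(A^k)_{ij}(A^k)_{ji'}/(A^{2k})_{ii'}$. As $k\to\infty$, this tends to the stationary probability of $j$. We can therefore fix $k\ge\ell$ such that, for every $u>k$, the symbol emitted at time $u$ has entropy at least $H(Y_1)-c/2$ given those two states.

Let $k<t\le m-k$, and condition on the random shift in (2). Then $X_t$ is the symbol emitted at some time $u$, and $k<u\le m-k$ with probability $1-2k/m$. In that case all symbols of $X_{<t-k}$ were emitted outside $[u-k,u+k]$. By the Markov property, for large $m$,
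$$H(X_t|X_{<t-k})\ge(1-2k/m)\big(H(Y_1)-c/2\big)\ge H(Y_1)-c .$$
Subtracting (13) and using the chain rule,
$$c\le\sum_{j=t-k}^{t-1}I(X_t;X_j|X_{<j})\le\sum_{j=t-k}^{t-1}I(X_j;X_{>j}|X_{<j}).$$
The sum over $t$ gives $D(W_m)\ge c(m-2k)/k$.

*Upper bounds.* Let $y_t$ be the state of $\lambda_0$ that emitted the $t$-th symbol of the shifted string. Let $f_t$ be 1 if the shifted string has already passed from the end of the original string to its beginning, and 0 otherwise, so that $f_1=0$. The joint probability of $(y,f)$ is $\frac1m\,\psi\prod_{t<m}\phi_t$, where
$$\phi_t=\begin{cases}a_{y_ty_{t+1}}&\text{if }f_t=f_{t+1},\\ \pi_{y_{t+1}}&\text{if }f_t<f_{t+1},\\0&\text{otherwise,}\end{cases}\qquad\psi=\begin{cases}a_{y_my_1}&\text{if }f_m=1,\\ \pi_{y_1}&\text{if }f_m=0.\end{cases}$$
This is a product of functions of consecutive triples $(y_1,y_t,f_t)$. The triples therefore form a time-inhomogeneous Markov chain. Including $t$ in the state makes it homogeneous, with $2d^2m$ states. The transitions out of the last layer are arbitrary.

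For (b), take $\Sigma^m$ as the set of states and $W_m$ as the initial distribution. The state $x$ emits $x_1$ and moves to $\rho(x)$. □

The linear topology favoured in [4] gives an exponential gap as well. As in that paper, a linear HMM here has a final non-emitting state. We condition its output on having length $m$ before averaging over the shifts.

**Corollary 2.** *There is an absolute constant $\theta>0$ with the following property. For every large multiple $m$ of 4, some binary linear HMM with $m/2$ emitting states has a cyclic law that no stationary HMM with fewer than $e^{m/6}$ states approximates within $\theta$.*

**Proof:** Let the states emit 0 and 1 alternately, and let every self transition have probability $1/2$. The cyclic law $W$ is uniform on the $2\binom m{m/2}$ strings with exactly $m/2$ changes of symbol around the cycle.

Given all the other symbols, $X_t$ is determined if its two neighbours agree, and it is uniform if they differ. They differ with probability $m/(2m-2)$. Hence
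$$D(W)=\log\Big(2\binom m{m/2}\Big)-\frac{m^2\log2}{2m-2}=\Big(\frac{\log2}2-o(1)\Big)m .$$
Apply Lemma 5 with $c=1/3$. □

## 7. Discussion

At the level of likelihoods, our results support the position taken in [4]. With at most $(m+1)/2$ states, no training procedure can make an ergodic or aperiodic circular model exactly invariant without making it blind to the order of the symbols. Tolerating a small constant error does not make the cyclic likelihood cheap to reproduce: in the setting of Theorem 4, a linear number of states is still needed.

This does not contradict the classification results of [3]. If all $a_{ij}$ and $\pi_i$ are at least $\xi$, a cyclic shift changes only two factors in the weight of each path. The likelihood then changes by a factor of at most $\xi^{-2}$, so decisions with a large margin are unaffected.

The absence of a final state is essential. With one, four emitting states can remember the first and the current symbol of a binary string. After normalization, they generate strings of each length $m$ with probability proportional to $2^{-m}\prod_ta_{x_tx_{t+1}}$, with indices modulo $m$, for any positive stochastic $2\times2$ matrix $(a_{ij})$. This law is invariant, because the model itself decides which symbol is the last one.

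Two quantitative points remain open. For $m=2h$, Theorem 1 covers $h$ states and Proposition 1 uses $h+2$, so we have not decided the case of $h+1$ states. We have also not determined the best exponent in Theorem 4(b).
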